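# A Short Proof of Consistency of the MLE for Partially Observed Diffusions with Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

James and Le Gland showed that the maximum likelihood estimate for a partially observed diffusion is consistent in the small noise limit, provided the limiting deterministic system is identifiable. This paper gives a short probabilistic proof of their theorem, including its statement for non-identifiable models. No partial differential equation or large deviation principle is used. Hölder's inequality reduces the problem to one rough bound on the likelihood, and this bound follows from the Itô isometry. Under the same hypotheses, the error probability turns out to be exponentially small.

**Key words:** Maximum likelihood, nonlinear filtering, small noise, multiple Wiener integrals.

**Subject classifications:** 62F12, 62M05, 93E11, 60H05

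## 1 Introduction

This paper gives a short proof of the theorem of James and Le Gland [4, Theorem 4.1] on the maximum likelihood estimate (MLE) for a diffusion observed in white noise, when both noises have a small intensity $\varepsilon$.

The proof in [4], which is the only one we know of, finds the limit of the normalized log-likelihood uniformly in the parameter. It builds on the filtering asymptotics of Hijab [2] and James and Baras [3]. It passes through the robust Zakai equation, gradient estimates, uniqueness of viscosity solutions, dynamic programming and a uniform Laplace method. Reddy, Budhiraja and Apte [7] have since obtained Laplace asymptotics for the filter by stochastic control methods, for one fixed model with a known initial state. Consistency for long observation times is a different problem, treated by Ekren and Nadtochiy [1].

We never compute the limit of the log-likelihood. If the deterministic output of a parameter $\beta$ differs from the true one, an obvious test rejects $\beta$ with exponentially small errors. The difficulty is to exclude all parameters near $\beta$ at once. We show that the likelihoods of *all* models whose coefficients obey a given bound lie below a single random variable, of mean at most $e^{C/\varepsilon}$. The size of $C$ is irrelevant. For coefficients within distance $s$ of those of $\beta$, Hölder's inequality brings in this variable only to the power $s$, and for small $s$ the test outweighs it.

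Several ingredients are classical. The covering argument with local envelopes is due to Wald [9], and the use of exponentially accurate tests follows Schwartz [8]. The multiple integral expansion in nonlinear filtering was studied by Mitter and Ocone [6]. Lototsky, Mikulevicius and Rozovskii [5] used chaos expansions to separate the observations from the coefficients, for numerical purposes. We have not found the envelope bound (Lemma 4.2), or its use for this theorem, in the literature.

## 2 The Model and its Likelihood

Throughout, $0<\varepsilon\le\frac12$, the symbol $\|\cdot\|$ denotes the supremum norm, and $\Theta\subset\mathbf R^p$ is compact. Under $P_{\theta,\varepsilon}$, $\theta\in\Theta$, the signal $X$ in $\mathbf R^m$ and the observation $Y$ in $\mathbf R^d$ satisfy on $[0,T]$

$$
dX_t=b_\theta(X_t)\,dt+dW_t,\qquad dY_t=h_\theta(X_t)\,dt+dV_t,\qquad Y_0=0. \tag{2.1}
$$

Here $X_0$, $W$, $V$ are independent, $W$ and $V$ are Wiener processes with covariances $\varepsilon I_m$ and $\varepsilon I_d$, and $X_0$ has a density $p_0^{\theta,\varepsilon}$ proportional to $\exp\{-S_0^\theta/\varepsilon\}$. Put $f_\theta=(b_\theta,h_\theta)$. The hypotheses are those of [4]:

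(i) $b_\theta\in C_b^1$ and $h_\theta\in C_b^2$ for each $\theta$.

(ii) Each $S_0^\theta$ is convex, locally Lipschitz and nonnegative, with a single zero $\bar x_0^\theta$. For positive constants independent of $\theta$,
$$C_2|x|-C_2'\le S_0^\theta(x)\le C_1(1+|x|^2).$$

(iii) The map $\theta\mapsto f_\theta$ is continuous for the supremum norm, and $\theta\mapsto S_0^\theta$ is continuous for uniform convergence on bounded sets.

We shall need likelihoods for models outside this family. Let $\pi$ be any probability density on $\mathbf R^m$, and let $f=(b,h):\mathbf R^m\to\mathbf R^{m+d}$ be bounded and Lipschitz. Let $P^\dagger_\pi$ be the law of (2.1) with zero coefficients and $X_0\sim\pi$. Under $P^\dagger_\pi$ the process $Y$ is independent of $X$, and its law $Q$ is Wiener measure with covariance $\varepsilon I_d$. Set

$$
Z(f)=\exp\frac1\varepsilon\Big\{\int_0^T b^*(X_t)\,dX_t+\int_0^T h^*(X_t)\,dY_t-\frac12\int_0^T|f(X_t)|^2dt\Big\},
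$$

$$
L(\pi,f)=\mathbf E^\dagger_\pi\big(Z(f)\mid Y\big).
$$

By Girsanov's theorem, $P_{\pi,f}=Z(f)P_\pi^\dagger$ is the law of (2.1) with coefficients $f$ and $X_0\sim\pi$. Hence, for every event $A$ depending only on $Y$,

$$
P_{\pi,f}(A)=\int_A L(\pi,f)\,dQ. \tag{2.2}
$$

Note that $L(\pi,f)$ is nonnegative and linear in $\pi$. Below, "a.s." refers to $Q$.

The likelihood of $\theta$ is $L_\theta=L(p_0^{\theta,\varepsilon},f_\theta)$, and an *MLE* is any estimator

$$
\widehat\theta^\varepsilon\in\operatorname*{argmax}_{\theta\in\Theta}L_\theta .
$$

The function minimized in [4] is $\ell^\varepsilon(\theta)=-\varepsilon\log L_\theta$.

As in [4], we use a version of $L_\theta$ that is continuous in $\theta$. For completeness, one is constructed in the Appendix. All we need from it is that every $U\subset\Theta$ contains a countable set $D$ with

$$
\sup_{\theta\in U}L_\theta=\sup_{\theta\in D}L_\theta\quad\text{a.s.} \tag{2.3}
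$$

(By Lindelöf's theorem, (2.3) also holds for the robust version, in which each $L_\theta$ is a continuous function of the path $Y$.)

**Lemma 2.1** *For bounded Lipschitz $f,g$ and $0<s<1$,*

$$
L(\pi,f+sg)\le e^{sT\|g\|^2/2\varepsilon}\,L(\pi,f)^{1-s}\,L(\pi,f+g)^s\quad\text{a.s.}
$$

PROOF. The identity $|f+sg|^2=(1-s)|f|^2+s|f+g|^2-s(1-s)|g|^2$ gives

$$
Z(f+sg)=Z(f)^{1-s}Z(f+g)^s\exp\Big\{\frac{s(1-s)}{2\varepsilon}\int_0^T|g(X_t)|^2dt\Big\}.
$$

Apply Hölder's inequality conditionally on $Y$. □

## 3 The Deterministic Limit

Let $(x^\theta,y^\theta)$ solve

$$
\dot x_t^\theta=b_\theta(x_t^\theta),\quad x_0^\theta=\bar x_0^\theta,\qquad \dot y_t^\theta=h_\theta(x_t^\theta),\quad y_0^\theta=0 .
$$

The deterministic model is called *identifiable* if $\theta\mapsto y^\theta$ is one-to-one. For a true value $\alpha$, the set of deterministic estimates in [4] is $M_\alpha=\operatorname{argmin}_{\Theta}\ell_\alpha$, where

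$$
\ell_\alpha(\theta)=\inf_\xi\Big\{S_0^\theta(\xi_0)+\frac12\int_0^T\big(|\dot\xi_t-b_\theta(\xi_t)|^2+|\dot y_t^\alpha-h_\theta(\xi_t)|^2\big)dt\Big\}-\frac12\int_0^T|\dot y_t^\alpha|^2dt
$$

and $\xi$ ranges over absolutely continuous paths. The expression in braces is nonnegative, and it vanishes at $\xi=x^\theta$ when $y^\theta=y^\alpha$. Therefore

$$
\alpha\in N_\alpha:=\{\theta\in\Theta: y^\theta=y^\alpha\}\subset M_\alpha. \tag{3.1}
$$

Nothing else about $\ell_\alpha$ will be used.

Call a quantity *exponentially small* if, for some $c>0$, it is at most $e^{-c/\varepsilon}$ for all small $\varepsilon$. The following standard estimate concerns one fixed $\theta$.

**Lemma 3.1** *Let $\theta\in\Theta$. Let $S\ge0$ be continuous, with $\bar x_0^\theta$ as its single zero and with $S(x)\ge C_2|x|-C_2'$. Let $\pi$ be the density proportional to $e^{-S/\varepsilon}$. Then $P_{\pi,f_\theta}(\|Y-y^\theta\|\ge r)$ is exponentially small for every $r>0$.*

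PROOF. Since $f_\theta$ is Lipschitz, Gronwall's lemma gives a constant $K_\theta$ such that

$$
\|Y-y^\theta\|\le K_\theta\max\{|X_0-\bar x_0^\theta|,\ \|W\|,\ \|V\|\}.
$$

Put $\rho=r/K_\theta$. The events $\|W\|\ge\rho$ and $\|V\|\ge\rho$ have exponentially small probabilities by the reflection principle. Let $4a>0$ be the minimum of $S$ on $\{|x-\bar x_0^\theta|\ge\rho\}$. On this set $S/\varepsilon\ge 2a/\varepsilon+S$, because $\varepsilon\le\frac12$. Thus

$$
P_{\pi,f_\theta}(|X_0-\bar x_0^\theta|\ge\rho)\le\frac{e^{-2a/\varepsilon}\int e^{-S}dx}{e^{-a/\varepsilon}\operatorname{Leb}\{S<a\}},
$$

which is exponentially small too. □

## 4 Consistency of the MLE

We can now state the main result. Assertions (i) and (ii) are Theorem 4.1 of [4].

**Theorem 4.1** *For all $\alpha\in\Theta$ and $\delta>0$, and for any MLE sequence $\{\widehat\theta^\varepsilon\}$, the probability*

$$P_{\alpha,\varepsilon}\big(\operatorname{dist}(\widehat\theta^\varepsilon,N_\alpha)\ge\delta\big)$$

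*is exponentially small. In particular, as $\varepsilon\downarrow0$:*

*(i) $P_{\alpha,\varepsilon}(\operatorname{dist}(\widehat\theta^\varepsilon,M_\alpha)>\delta)\to0$;*

*(ii) if the deterministic model is identifiable, $P_{\alpha,\varepsilon}(|\widehat\theta^\varepsilon-\alpha|>\delta)\to0$.*

The proof rests on the following envelope bound.

**Lemma 4.2** *For each $M>0$ there is a constant $C$ with the following property. For each $\varepsilon$ there is a random variable $G=G(Y)$ such that $\int G\,dQ\le e^{C/\varepsilon}$ and, for every $\pi$ and every $f$ with $\|f\|\le M$,*

$$
L(\pi,f)\le G\quad\text{a.s.}
$$

We first deduce the theorem, and then prove the lemma.

PROOF OF THEOREM 4.1. Assertions (i) and (ii) follow from the first one, by (3.1) and because identifiability gives $N_\alpha=\{\alpha\}$. The set $\{\theta:\operatorname{dist}(\theta,N_\alpha)\ge\delta\}$ is compact. So it suffices to show that each $\beta\notin N_\alpha$ has a neighbourhood $U$ for which $P_{\alpha,\varepsilon}(\widehat\theta^\varepsilon\in U)$ is exponentially small.

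*A test against $\beta$.* Put

$$
S(x)=\max\{S_0^\beta(x)\wedge1,\ C_2|x|-C_2'\},
$$

and let $\pi$ be the density proportional to $e^{-S/\varepsilon}$. Since $S_0^\beta\wedge1\le S\le S_0^\beta$, the function $S$ has $\bar x_0^\beta$ as its single zero. Let

$$r=\tfrac12\|y^\beta-y^\alpha\|>0,\qquad A=\{\|Y-y^\alpha\|<r\}.$$

On $A$ we have $\|Y-y^\beta\|\ge r$. Apply Lemma 3.1 to $(\alpha,S_0^\alpha)$ and to $(\beta,S)$. In view of (2.2), there is $c>0$ such that for small $\varepsilon$

$$
P_{\alpha,\varepsilon}(A^c)\le e^{-c/\varepsilon},\qquad \int_A L(\pi,f_\beta)\,dQ\le e^{-c/\varepsilon}. \tag{4.1}
$$

*A bound near $\beta$.* Take $C$ and $G$ from Lemma 4.2 with $M=\|f_\beta\|+1$. Fix $s\in(0,\frac12]$ such that $(3+\frac T2+C)s\le c/4$, and set

$$
U=\{\theta\in\Theta:\ \|f_\theta-f_\beta\|<s,\ \ \|S_0^\theta\wedge1-S_0^\beta\wedge1\|<s\}.
$$

All the functions $S_0^\theta\wedge1$ equal $1$ outside one fixed ball, so $U$ is a neighbourhood of $\beta$ by hypothesis (iii).

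Let $\theta\in U$. Then $S_0^\theta\ge S-s$ everywhere, and $S_0^\theta<2s$ on $\{S_0^\beta<s\}$. Hence

$$
p_0^{\theta,\varepsilon}\le\frac{e^{(s-S)/\varepsilon}}{e^{-2s/\varepsilon}\operatorname{Leb}\{S_0^\beta<s\}}\le Ke^{3s/\varepsilon}\,\pi,
\qquad K=\frac{\int e^{-S}dx}{\operatorname{Leb}\{S_0^\beta<s\}} .
$$

Moreover $f_\theta=f_\beta+sg$ with $\|g\|\le1$, so that $\|f_\beta+g\|\le M$. Lemmas 2.1 and 4.2 now give

$$
L_\theta\le Ke^{3s/\varepsilon}L(\pi,f_\theta)\le Ke^{(3+T/2)s/\varepsilon}\,L(\pi,f_\beta)^{1-s}\,G^s=:H\quad\text{a.s.}
$$

The variable $H$ does not depend on $\theta$. By (2.3), $\sup_{\theta\in U}L_\theta\le H$ a.s.

*Conclusion.* If $\widehat\theta^\varepsilon\in U$, then $L_\alpha\le\sup_{\theta\in U}L_\theta$. By (2.2),

$$
P_{\alpha,\varepsilon}(\widehat\theta^\varepsilon\in U)\le P_{\alpha,\varepsilon}(A^c)+\int_{A\cap\{L_\alpha\le H\}}L_\alpha\,dQ\le P_{\alpha,\varepsilon}(A^c)+\int_AH\,dQ .
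$$

The first term is exponentially small by (4.1). For the second, Hölder's inequality, (4.1) and the choice of $s$ give, for small $\varepsilon$,

$$
\int_AH\,dQ\le Ke^{(3+T/2)s/\varepsilon}\,e^{-(1-s)c/\varepsilon}\,e^{sC/\varepsilon}\le Ke^{-c/4\varepsilon}.\qquad\square
$$

To prove Lemma 4.2 we expand the likelihood in multiple Wiener integrals and move the coefficients outside the stochastic integrals. What remains inside is a product of heat kernels $\gamma_t(z)=(2\pi t)^{-m/2}e^{-|z|^2/2t}$, which is controlled by the next lemma.

**Lemma 4.3** *There is a finite constant $c_m$ such that, for all $\kappa>0$,*

$$
\int_{\mathbf R^m}\Big(\int_0^\infty e^{-\kappa t}\gamma_t(z)^2\,dt\Big)^{1/2}dz=\frac{c_m}{\sqrt\kappa}.
$$

PROOF. The substitution $(t,z)\to(t/\kappa,\,z/\sqrt\kappa)$ reduces the claim to finiteness at $\kappa=1$. Let $w(z)=|z|^{m-1}+|z|^{m+1}$. By the Cauchy–Schwarz inequality,

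$$
c_m^2\le\int_{\mathbf R^m}\frac{dz}{w(z)}\ \cdot\ \int_0^\infty e^{-t}\int_{\mathbf R^m}w(z)\gamma_t(z)^2\,dz\,dt .
$$

In polar coordinates, the first factor is a multiple of $\int_0^\infty(1+r^2)^{-1}dr$. In the second, the inner integral is a linear combination of $t^{-1/2}$ and $t^{1/2}$, by scaling. Both factors are finite. □

PROOF OF LEMMA 4.2. *Definition of $G$.* Under $Q$, the process $\bar Y=Y/\sqrt\varepsilon$ is a standard Wiener process. Let $\Delta_n=\{0<t_1<\dots<t_n<T\}$ and $t_0=0$. For $q\in L^2(\Delta_n)$, consider the iterated Itô integral

$$
I_n(q)=\int_{\Delta_n}q(t)\,d\bar Y_{t_1}\otimes\dots\otimes d\bar Y_{t_n}\in(\mathbf R^d)^{\otimes n}.
$$

By the Itô isometry, $\int|I_n(q)|^2dQ=d^n\|q\|_{L^2}^2$.

For $z=(z_1,\dots,z_n)\in(\mathbf R^m)^n$, put $q_z(t)=\prod_{i=1}^n\gamma_{t_i-t_{i-1}}(z_i)$. On $\Delta_n$ we have $1\le e^{\kappa T}\prod_ie^{-\kappa(t_i-t_{i-1})}$. Letting each gap $t_i-t_{i-1}$ range over $(0,\infty)$ and using Lemma 4.3, we get

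$$
\int\|q_z\|_{L^2}\,dz\le e^{\kappa T/2}\big(c_m/\sqrt\kappa\big)^n\qquad\text{for all }\kappa>0. \tag{4.2}
$$

Take jointly measurable versions of $I_n(q_z)$, let $\lambda=2M/\sqrt\varepsilon$, and define

$$
G_0=1+\sum_{n\ge1}\lambda^n\int|I_n(q_z)|\,dz,\qquad G=e^{TM^2/\varepsilon}G_0 .
$$

With $\kappa=4d\,c_m^2\lambda^2$, the isometry and (4.2) give

$$
\int G_0\,dQ\le1+e^{\kappa T/2}\sum_{n\ge1}2^{-n}\le2\exp\{8d\,c_m^2TM^2/\varepsilon\}.
$$

Thus $\int G\,dQ\le e^{C/\varepsilon}$ with $C=1+(1+8d\,c_m^2)TM^2$.

*Domination.* Let $f=(b,h)$ with $\|f\|\le M$. It is the midpoint of $(2b,0)$ and $(0,2h)$. By (2.2), $L(\pi,(2b,0))=1$, since $Y$ has law $Q$ in that model. Lemma 2.1 with $s=\frac12$ therefore gives

$$
L(\pi,f)\le e^{TM^2/\varepsilon}L(\pi,(0,2h))^{1/2}.
$$

As $G_0\ge1$, it remains to show that $L(\pi,(0,2h))\le G_0$ a.s.

Put $\phi=2h/\sqrt\varepsilon$, so that $\|\phi\|\le\lambda$. The variable $Z(0,2h)$ is the value at time $T$ of the solution of $dZ_t=Z_t\,\phi^*(X_t)\,d\bar Y_t$, $Z_0=1$. Iterating this equation yields

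$$
Z(0,2h)=1+\sum_{n\ge1}\int_{\Delta_n}\big\langle\phi(X_{t_1})\otimes\dots\otimes\phi(X_{t_n}),\ d\bar Y_{t_1}\otimes\dots\otimes d\bar Y_{t_n}\big\rangle
$$

in $L^2(P_\pi^\dagger)$. Indeed, the remainder after $n$ iterations has second moment at most $e^{\lambda^2T}(\lambda^2T)^n/n!$.

Under $P_\pi^\dagger$ the processes $X$ and $Y$ are independent, so conditioning on $Y$ replaces each integrand by its mean. The increments $(X_{t_i}-X_{t_{i-1}})/\sqrt\varepsilon$ are independent of $X_0$ and have joint density $z\mapsto q_z(t)$. The mean of the $n$-th integrand is therefore $\int a_n(z)\,q_z(t)\,dz$, where

$$
a_n(z)=\int_{\mathbf R^m}\bigotimes_{i=1}^n\phi\big(x+\sqrt\varepsilon\,(z_1+\dots+z_i)\big)\,\pi(x)\,dx .
$$

The tensor $a_n(z)$ does not depend on $t$, and $|a_n(z)|\le\lambda^n$. By (4.2), each component of $\int a_n(z)\,q_z\,dz$ is a Bochner integral in $L^2(\Delta_n)$. Such integrals commute with the bounded linear map $I_n$. Consequently

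$$
L(\pi,(0,2h))=1+\sum_{n\ge1}\int\langle a_n(z),I_n(q_z)\rangle\,dz\le G_0\quad\text{a.s.}\qquad\square
$$

**Remark 4.4** The proof does not use the convexity of $S_0^\theta$, its quadratic upper bound, or the second derivatives of $h_\theta$. Nor does it use any bound on derivatives that is uniform in $\theta$. The usual integration by parts in $\int h_\theta^*(X_t)\,dY_t$ calls for such bounds, and hypotheses (i)–(iii) do not supply them. For example, they allow $h_\theta(x)=\theta\sin(x/\theta^2)$, $h_0=0$, on $\Theta=[0,1]$.

## A Appendix

Lemmas 2.1 and 4.2 do not depend on a choice of version. They also yield the continuous version mentioned in Section 2, and so the maximum defining the MLE is attained.

**Lemma A.1** *For each $\varepsilon$, the family $\{L_\theta,\ \theta\in\Theta\}$ has a version that is continuous in $\theta$.*

PROOF. Take $G$ from Lemma 4.2 with $M=1+\max_\theta\|f_\theta\|$. Suppose $\|f_{\theta'}-f_\theta\|\le s$ with $0<s<1$, and write $\pi,\pi'$ for the initial densities of $\theta,\theta'$. By linearity in the initial density and Lemma 2.1, a.s.

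$$
L_{\theta'}\le L(\pi,f_{\theta'})+\|\pi'-\pi\|_{L^1}\,G,
$$

$$
L(\pi,f_{\theta'})\le e^{sT/2\varepsilon}L_\theta^{1-s}G^s\le e^{sT/2\varepsilon}(L_\theta+sG)\le L_\theta+\big((1+s)e^{sT/2\varepsilon}-1\big)G .
$$

The map $\theta\mapsto p_0^{\theta,\varepsilon}$ is continuous into $L^1$, by hypotheses (ii), (iii) and dominated convergence. Since $\Theta$ is compact, there is a deterministic function $\omega$, with $\omega(0+)=0$, such that for each pair $\theta,\theta'$

$$
|L_{\theta'}-L_\theta|\le\omega(|\theta'-\theta|)\,G\quad\text{a.s.}
$$

Hence $\theta\mapsto L_\theta$ is a.s. uniformly continuous on a fixed countable dense subset of $\Theta$. By the same inequality, its continuous extension agrees a.s. with $L_\theta$ for each $\theta$. □
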